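# Tempered Overfitting of Typical Nets Ends at a Width Doubly Exponential in the Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniformly random binary threshold network that interpolates $N$ noisy examples is known to overfit in a tempered way, provided that it has fewer than about $N$ neurons. We ask how wide such a network can be. At depth $L$ the answer is $N^{\Theta(2^L)}$, so each additional layer squares the admissible width. Overfitting is tempered up to width $N^{2^{L-O(1)}}$ for every small teacher of constant depth. For an explicit teacher of depth three, it is catastrophic at every width above $N^{2^{L+2}}$. Even beyond this threshold the network does not reduce to a kernel method: for teachers such as parities, overfitting remains tempered however large the width is.

## 1 Introduction

A neural network that fits noisy labels exactly can still predict much better than chance. Mallinar et al. [13] call this *tempered* overfitting, as opposed to *benign* overfitting (optimal error) and *catastrophic* overfitting (trivial error).

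Harel et al. [8] showed that tempered overfitting needs neither a regularizer nor an optimizer. They draw a deep network with binary weights and threshold activations uniformly from those that interpolate the data. If the labels come from a small teacher and are flipped independently with probability $\varepsilon^\star$, this "typical" interpolator has test error $2\varepsilon^\star(1-\varepsilon^\star)+o(1)$.

Their theorem allows many more weights than examples, but not more neurons. Its proof plants a small interpolator in the network and pays for switching off each remaining neuron. At width $m$, it therefore needs $m\log m=o(N)$. This leads to our question:

> *How wide can a typical interpolator be before its overfitting stops being tempered?*

One might expect the limit to be near $N$, or expect that there is no limit. Neither is the case. In this model a bias is uniform over $2m$ values, while a neuron fed by $A$ non-constant neurons sees its weighted sum vary by only about $\sqrt A$. The numbers of non-constant neurons in successive layers are thus roughly $m,m^{1/2},m^{1/4},\dots$, and a wide random network narrows itself. We show that the input survives this narrowing, and that some teachers cannot be learned until the narrowing has gone far enough.

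| Width $m$ | Teacher | Limiting error | Reference |
|---|---|---|---|
| up to $o(N/\log N)$ | any small teacher | $2\varepsilon^\star(1-\varepsilon^\star)$ | [8] |
| up to $N^{2^{L-O(1)}}$ | any small teacher | $2\varepsilon^\star(1-\varepsilon^\star)$ | Theorem 4.1 |
| at least $N^{2^{L+2}}$ | generalized inner product | $1/2$ | Theorem 4.2 |
| arbitrarily large | function of a few subset sums | $2\varepsilon^\star(1-\varepsilon^\star)$ | Theorem 4.4 |

*Table 1: Typical interpolators of depth $L$, under independent noise and a teacher of constant depth.*

We make the following contributions.

- We show that $k+1$ spare layers reduce the cost of the redundant neurons from $m$ to about $m^{2^{-k}}$ (Section 3). This extends tempered overfitting to widths doubly exponential in the depth (Section 4.1).
- We prove a converse that matches up to a constant number of layers (Section 4.2). It simulates a very wide random network by a multiparty communication protocol.
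- We prove tempered overfitting with no upper bound on the width, for a class of teachers that no kernel method learns (Section 4.3).

## 2 Setting

**Notation.** We write $\log$ for the base-2 logarithm, $H$ for the binary entropy, and $c,C$ for positive absolute constants that may change from line to line. Limits are taken as $N\to\infty$ with the noise level fixed, and $N$ is assumed large. All other parameters may depend on $N$. Throughout, the depth satisfies $2\le L\le\sqrt{\log N}$, which covers every fixed depth, and the input dimension satisfies $d\le\min\{m,N\}$.

### 2.1 Model: Wide binary threshold networks

We use the model of [8]. A neuron with input $v\in\{0,1\}^M$ outputs $\mathbb I\{\gamma\langle w,v\rangle+b>0\}$, where
$$w\in\{0,1\}^M,\qquad \gamma\in\{-1,0,1\},\qquad b\in\{1-M,\dots,M\}.$$
A *binary threshold network* is a fully connected layered network of such neurons, with inputs in $\{0,1\}^d$ and one output. The student has $L-1$ hidden layers, each of width $m$. The prior $\mathcal P$ is uniform over its parameters. A neuron is *live* on a set of inputs if it is not constant on that set.

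### 2.2 Data model: A noisy teacher

The teacher $h^\star$ is a binary threshold network with depth $L^\star$, $n^\star$ neurons and $w^\star$ weights. The distribution $\mathcal D$ of $(x,y)$ satisfies $\mathbb P(y\ne h^\star(x))=\varepsilon^\star<1/2$. The noise is *independent* if $y\oplus h^\star(x)$ is independent of $x$. We call $\mathcal D$ *flat* if its most likely input has probability $o(N^{-2})$, which is the assumption made in [8]. We write
$$\mathcal L_{\mathcal D}(h)=\mathbb P(h(x)\ne y),\qquad \operatorname{err}(h)=\mathbb P(h(x)\neq h^\star(x)).$$
Under independent noise, $\mathcal L_{\mathcal D}(h)=\varepsilon^\star+(1-2\varepsilon^\star)\operatorname{err}(h)$.

### 2.3 Learning rule: Posterior sampling

Let $S\sim\mathcal D^N$, and let $\hat\varepsilon$ be its fraction of flipped labels. The set $S$ is *consistent* if no input appears with both labels. Let $p_S$ be the prior probability of interpolating $S$. Posterior sampling returns $h\sim\mathcal P_S$, where $\mathcal P_S$ is $\mathcal P$ conditioned on interpolation (and is arbitrary if $p_S=0$).

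**Definition 2.1.** Posterior sampling is *tempered* if the following hold in probability over $S$ and $h\sim\mathcal P_S$:

- $\mathcal L_{\mathcal D}(h)\le 1-2^{-H(\varepsilon^\star)}+o(1)$;
- if the noise is independent, then $\mathcal L_{\mathcal D}(h)\to2\varepsilon^\star(1-\varepsilon^\star)$.

These are the two error curves of [8, 14].

## 3 Implementing a narrow network in a wide one

Our first result bounds the prior probability that a wide network imitates a given narrow one.

**Theorem 3.1 (Spare layers take square roots of the width).** Let $X\subseteq\{0,1\}^d$ have at most $N$ points. Let $f$ be a binary threshold network with depth $L_f$, $w_f$ weights, $n_f$ neurons and widths at most $m$. If $k\ge0$ is an integer and $L\ge L_f+k+1$, then
$$\log\frac1{\mathcal P(h=f\text{ on }X)}\le w_f+C(n_f+d+L)\log(6m)+(C\log N)^{2k+1}\big(d^3+m^{2^{-k}}\big).$$

The coefficient of $w_f$ is exactly one. This is what preserves the error curves.

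**Proof idea.** We leave the first $k$ layers random. Averaged over its uniform bias, a threshold neuron responds linearly to its weighted sum. Each input coordinate therefore remains a linear function of each random layer, with small coefficients and small error. A slight tilt of the weights in layer $k+1$ recovers the input exactly. By then only about $m^{2^{-k}}$ other neurons are live, so silencing them is cheap. The remaining layers run $f$. The proof is in Appendix B.

We apply the theorem to the following network. Put $L_0=\max\{L^\star,14\}+2$.

**Theorem 3.2 (Harel et al. [8, Corollary 3.4]).** Every consistent $S$ is interpolated by a binary threshold network of depth $L_0$ with at most
$$NH(\hat\varepsilon)+w^\star+n^\star N^{3/4}\operatorname{polylog}N+O\big(d(d+n^\star)\log N\big)$$
weights, whose widths are at most $n^\star+N^{3/4}\operatorname{polylog}N+O(d\log N)$.

## 4 Tempered and catastrophic overfitting of wide random interpolators

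### 4.1 Below the threshold

**Theorem 4.1 (Tempered overfitting).** Fix $\alpha\in(0,1/2]$. Suppose that $\mathcal D$ is flat, $d^3+(n^\star)^4\le N^{1-\alpha}$ and $L>L_0$. Then posterior sampling is tempered whenever
$$N^{4/5}\le m\le N^{(1-\alpha)2^{L-L_0-1}}.$$

The proof is in Appendix C.

### 4.2 Above the threshold

Let $K=24$, let $r$ be the least multiple of $16K^2$ with $r\ge N^{1/5}$, and let $d=2r$. The input is $x=(z,\mathbf 1-z)$, with $z$ uniform in $\{0,1\}^r$. The teacher is the generalized inner product
$$h^\star(x)=\operatorname{GIP}(z)=\bigoplus_{a=1}^{r/K}\ \bigwedge_{p=1}^{K}z_{a,p}.$$
One layer computes the conjunctions and two more compute their parity, so $L^\star=3$ and $n^\star\le d$.

**Theorem 4.2 (Catastrophic overfitting).** For this input distribution and teacher, let $m\ge N^{2^{L+2}}$. With probability $1-o(1)$ over the training inputs, every labeling of them satisfies $p_S>0$ and
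$$\mathcal P_S\big(|\operatorname{err}(h)-\tfrac12|>N^{-1/20}\big)\le e^{-N}.$$

The proof is in Appendix D. The same problem satisfies the data assumptions of Theorem 4.1 with $\alpha=1/10$, which locates its threshold.

**Corollary 4.3.** For this problem with independent noise, in probability,
$$\mathcal L_{\mathcal D}(h)\to\begin{cases}2\varepsilon^\star(1-\varepsilon^\star)&\text{if } N\le m\le N^{2^{L-18}},\\[2pt] 1/2&\text{if } m\ge N^{2^{L+2}}.\end{cases}$$

Equivalently, the depth needed at width $m$ is $\log(\log_N m)$, up to an additive constant.

### 4.3 Teachers for which no width is too large

**Theorem 4.4 (Tempered overfitting at unbounded width).** Suppose that $\mathcal D$ is flat and that the teacher's first layer has at most $q\ge1$ distinct weight vectors, where $(d+1)^q\le N^{1/20}$. The rest of the teacher is arbitrary. If $L\ge4$, then posterior sampling is tempered for every $m\ge N^{16}$.

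The proof is in Appendix E and does not use Theorem 3.2. If the teacher also satisfies the assumptions of Theorem 4.1 and $L\ge L_0+6$, the two theorems together cover every width $m\geq N^{4/5}$.

Every parity has $q=1$. Arbitrarily wide typical interpolators therefore learn all parities from polynomially many uniformly distributed examples, which no fixed kernel does [11].

### 4.4 Discussion

**Proof idea.** The weights have mean $1/2$, so all neurons of a layer share one term in their weighted sums: half the total activity of the previous layer. This term is as large as their individual fluctuations, and it does not average out. Even at enormous width, each layer passes one real number to the next.

Theorem 4.4 exploits this number. The total activity of the first layer acts as a random hash of the input, and its low-order digits store the label flips. The total activity of the second layer can hold both this hash and the teacher's subset sums.

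Theorem 4.2 shows that little else is available above the threshold. On nearly orthogonal inputs, each total activity is close to independent noise plus a polynomial of degree below $K$, whose coefficients depend on the earlier activities. This process can be simulated by $K$ players who exchange $O(L\log N)$ bits. Such protocols are almost uncorrelated with GIP.

## 5 Related work

**Tempered overfitting.** Manoj and Srebro [14] derived the curves of Definition 2.1 for shortest programs, fitting the noise with a random hash. Harel et al. [8] obtained them for minimal and typical networks. Lemma A.2 is a high-probability form of their generalization argument. Our contribution concerns the prior to which it is applied.

**Posterior sampling and width.** The technique of planting a narrow network in a wide one is due to Buzaglo et al. [5]. Madhow and Wang [12] extend it to deep ReLU networks with continuous weights and corrupted labels. For deep networks, the bounds in [5, 8, 12] grow at least linearly with the student's width.

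Closest in message is the work of Alexander et al. [2] on matrix factorization. They prove that width harms random interpolators and, for linear activations with a normalized prior, that depth helps. We are not aware of an earlier result that determines the rate of exchange between depth and width for random interpolating classifiers.

**Wide Bayesian networks.** With centered weights, the prior and posterior converge to those of a Gaussian process [10, 15]. Suitably scaled nonzero means also give Gaussian limits [17], while explicit bottlenecks give deep Gaussian processes [1]. In our setting the weights in $\{0,1\}$ create a one-dimensional channel without any narrow layer.

**Techniques.** Several ideas come from other areas.

- The square-root law for distances in random threshold layers goes back to statistical neurodynamics [3].
- Linearization by a uniform offset is known as dithering [7].
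- The high-degree part of an inner-product kernel is known to act like white noise [6].
- Splitting a low-degree polynomial among players is due to Håstad and Goldmann [9].

## 6 Extensions, limitations, and future work

Without noise, one can take $f=h^\star$ in Theorem 3.1. For a student that is deeper than the teacher and at least as wide, the error then vanishes once $N^{1-\alpha}\ge w^\star+d^3+m^{2^{-(L-L^\star-1)}}$.

Corollary 4.3 leaves a window of twenty layers, most of which comes from the depth in Theorem 3.2. Theorem 4.1 needs slightly more than $d^3$ examples, whereas [8] needs $\omega(d^2\log d)$. We have not optimized the numerical exponents.

The failure in Theorem 4.2 is caused by the width and also occurs with clean labels. All our results use the particular prior of [8], with uncentered weights and biases spread over their full range. Finding the width threshold for other priors remains open.

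## A Preliminaries and auxiliary results

### A.1 A single neuron

Consider a random neuron $g$ with fan-in $M$, fed by a fixed layer $v$. Write $u(x)=\langle w,v(x)\rangle$ and $s=2w-\mathbf 1$, and let $\operatorname{osc}u=\max u-\min u$ over the inputs under consideration.

Set $\theta=b$ if $\gamma=-1$, and $\theta=1-b$ otherwise. Then $\theta$ is uniform on $\{1-M,\dots,M\}$ and independent of $(w,\gamma)$, and
$$g(x)-g(x')=\gamma\big(\mathbb I\{u(x)\ge\theta\}-\mathbb I\{u(x')\ge\theta\}\big).$$
Summing over $\theta$ gives the following, for any function $G$, possibly depending on $w$:
$$\mathbb P(g\text{ is live}\mid w)=\frac{\operatorname{osc}u}{3M},\tag{1}$$
$$\mathbb E\big[\gamma\,(G(\theta)-G(\theta-1))\,(g(x)-g(x'))\mid w\big]=\frac{G(u(x))-G(u(x'))}{3M}.\tag{2}$$
The map $(\gamma,b)\mapsto(-\gamma,1-b)$ preserves the prior and replaces $g$ by $1-g$. We call this *negation symmetry*. Also, $g$ equals each of the two constant functions with probability at least $1/6$.

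### A.2 Auxiliary results

Put $\Pi=m^{2^{1-L}}/m$.

**Lemma A.1.** For every event $\mathcal E$ determined by the hidden layers and the output weights,
$$\mathcal P(\mathcal E\text{ and }h\text{ is non-constant})\le Cd\,\Pi\,\mathcal P(\mathcal E)^{1/2}.$$

*Proof.* Let $n_l$ count the neurons of layer $l$ that are live on $\{0,1\}^d$, and let $u$ belong to a neuron of layer $l+1$. By negation symmetry, the differences $u(x)-u(0)$ are distributed as sums of at most $n_l$ terms in $[-1,1]$ with independent random signs. The sub-Gaussian maximal inequality gives $\mathbb E(\operatorname{osc}u)^2\le Cd\,\mathbb En_l$.

By (1), $\mathbb En_{l+1}\le(Cd\,\mathbb En_l)^{1/2}$, so $\mathbb En_l\le Cd\,m^{2^{1-l}}$. Now apply (1) and Cauchy–Schwarz to the output neuron. ∎

**Lemma A.2.** Suppose that $S$ is consistent with probability $1-o(1)$, as it is for flat $\mathcal D$. Suppose also that there is a distribution $\mathcal P'$ on functions, not depending on $S$, such that $p_S>0$ and
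$$\mathcal P_S(h)\le2^{NH(\hat\varepsilon)+o(N)}\,\mathcal P'(h)$$
uniformly over consistent $S$ and all $h$. Then posterior sampling is tempered.

*Proof.* Fix $\eta>0$. With probability $1-o(1)$, $S$ is consistent and $H(\hat\varepsilon)\le H(\varepsilon^\star)+\eta/2$. A fixed $h$ with $\mathcal L_{\mathcal D}(h)\ge1-2^{-H(\varepsilon^\star)-\eta}$ interpolates with probability at most $2^{-N(H(\varepsilon^\star)+\eta)}$. Summing against $\mathcal P'$, such an $h$ is returned with probability at most $2^{-N\eta/2+o(N)}+o(1)$.

Under independent noise, condition on which labels are flipped. A fixed $h$ with $\operatorname{err}(h)=p$ then interpolates with probability
$$p^{\hat\varepsilon N}(1-p)^{(1-\hat\varepsilon)N}\le 2^{-NH(\hat\varepsilon)}e^{-2N(p-\hat\varepsilon)^2},$$
by Pinsker's inequality. The same summation shows that $\operatorname{err}(h)-\hat\varepsilon\to0$ in probability. ∎

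We use two published theorems. The first is stated in its coupling form, which follows from Strassen's theorem.

**Theorem A.3 (Zaitsev [18, Theorem 1.1]).** Let $T$ be a sum of independent centered random vectors in $\mathbb R^n$, each of Euclidean norm at most $B$. For every $t>0$, $T$ can be coupled with a centered Gaussian vector $G$ of the same covariance so that
$$\mathbb P(\|T-G\|_2>t)\le Cn^{5/2}\exp\big(-t/(Cn^{5/2}B)\big).$$

**Theorem A.4 (Babai, Nisan and Szegedy [4]).** Fix $K$, and let player $p\le K$ see all of $z$ except the bits $z_{\cdot,p}$. If $F\in[-1,1]$ is a function of the transcript of a deterministic $B$-bit blackboard protocol, then for uniform $z\in\{0,1\}^r$,
$$\big|\mathbb E[(-1)^{\operatorname{GIP}(z)}F]\big|\le2^Be^{-cr},\qquad c=c(K)>0.$$

Finally, we need two elementary facts. For real $t$ and any integrable unimodal $p\ge0$,
$$|t|=\frac2\pi\int_0^\infty\frac{1-\cos\omega t}{\omega^2}\,d\omega,\tag{3}$$
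$$\Big|\sum_{j\in\mathbb Z}p(t+j)-\int p\Big|\le\max p.\tag{4}$$

## B Implementing a narrow network (proofs for Section 3)

Fix $X$ with $|X|\le N$ and a point $x_0\in X$. Here "live" means live on $X$. For a function $\varphi$ on $X$, write $\bar\varphi=\varphi-\varphi(x_0)$. Let $\ell=100\ln N$. A neuron fed by $v$ satisfies
$$\bar u=\tfrac12\langle\mathbf 1,\bar v\rangle+\tfrac12\langle s,\bar v\rangle.\tag{5}$$

We use Bernstein's inequality in the following form. If $Y_1,\dots,Y_m$ are i.i.d., $|Y_j|\le B$, and $\mathbb P(Y_j\ne0)\le A/m$ with $A\ge\ell$, then
$$\mathbb P\Big(\Big|\sum_j(Y_j-\mathbb EY_j)\Big|>B\sqrt{A\ell}\Big)\le2e^{-3\ell/8}\le N^{-30}.\tag{6}$$

**Definition B.1.** Let $4\ell\le A\le m$. A hidden layer $v$ has *level* $A$ if at most $A$ of its neurons are live and $|\langle\mathbf 1,\bar v\rangle|\le\sqrt{A\ell}$ on $X$. Such a layer *carries* $\varphi:X\to\mathbb R$ at *price* $\beta$ with *error* $\eta$ if some $a\in\mathbb R^m$, supported on the live neurons, satisfies
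$$\|a\|_\infty\le\beta/A,\qquad|\langle a,\bar v\rangle-\bar\varphi|\le\eta\ \text{ on }X.$$

Whenever we define coefficients $a_j$, those of constant neurons are understood to be replaced by zero. This does not change $\langle a,\bar v\rangle$.

### B.1 Random layers transmit linear functions

**Lemma B.2.**

(a) If $m\ge4\ell$, then with probability at least $1/2$ the first layer has level $m$ and carries every input coordinate at price $6d$ with error $6d\sqrt{\ell/m}$.

(b) Suppose that a layer has level $A$ and carries at most $N$ given functions at price $\beta$ with error $\eta$. Put $A'=2\sqrt{A\ell}$ and $\beta'=12\ell\beta$. Each neuron of the next hidden layer is live with probability at most $A'/(3m)$. With probability at least $1/2$, that layer has level $A'$ and carries the same functions at price $\beta'$ with error $\eta+\beta'(\sqrt{\ell/A'}+N^{-20})$.

*Proof.* (a) For coordinate $i$, let $a_j=6d\gamma_js_{ji}/m$. By (2) with $G(\theta)=\theta$,
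$$\mathbb E\langle a,\bar v(x)\rangle=2\,\mathbb E[s_i\bar u(x)]=\bar x_i.$$
By negation symmetry, $\langle\mathbf 1,\bar v(x)\rangle$ is centered. Apply (6) with $A=m$ to both sums and take a union bound.

(b) By (5),
$$\mathbb E\operatorname{osc}u\le\sqrt{A\ell}+\sqrt{2A\ln(2N)}\le A'.$$
So (1) gives the first claim, and by Markov's inequality at most $A'$ neurons are live with probability at least $2/3$. Call the new layer $v'$. By (6), $|\langle\mathbf 1,\bar v'\rangle|\le\sqrt{A'\ell}$ on $X$ with probability $1-o(1)$.

Let $a$ carry one of the functions, so that $\|a\|_2\le\beta/\sqrt A$. For a new neuron put
$$Z=\langle s,a\rangle,\qquad Z^\circ=Z\,\mathbb I\{|Z|\le\beta\sqrt{\ell/A}\},$$
and define $a'_j=6\gamma_jZ_j^\circ$. Then $\|a'\|_\infty\le\beta'/A'$. By (2) and (5),
$$\mathbb E\langle a',\bar v'(x)\rangle=2\,\mathbb E[Z^\circ\bar u(x)],\qquad 2\,\mathbb E[Z\bar u(x)]=\langle a,\bar v(x)\rangle.$$
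By the inequalities of Hölder and Hoeffding, these two quantities differ by at most
$$2\|Z\|_4\,\|\bar u(x)\|_4\,\mathbb P(Z\ne Z^\circ)^{1/2}\le C\beta\sqrt\ell\,e^{-\ell/4}\le\beta'N^{-20}.$$
Finally, (6) bounds the fluctuation of $\langle a',\bar v'(x)\rangle$ by $\beta'\sqrt{\ell/A'}$, simultaneously for all points and functions, with probability $1-o(1)$. ∎

### B.2 Reading out a carried function

**Lemma B.3.** Suppose that a layer of level $A$ carries $\varphi$ at price $\beta$ with error $\eta$. Let $0<\tau\le A/\beta$, and let $s$ be uniform in $\{\pm1\}^m$. With probability at least $\frac14\exp(-2\tau^2\beta^2/A)$,
$$|\langle s,\bar v\rangle-\tau\bar\varphi|\le\tau\eta+\sqrt{A\ell}\quad\text{on }X.$$

*Proof.* Call this event $E$. Let $\mathbb Q$ be the product measure on signs with means $\tau a_j$. Hoeffding's inequality gives $\mathbb Q(E)\ge1/2$. Measuring divergence in nats,
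$$\mathbb Q(E)\ln\frac1{\mathbb P(E)}-\ln2\le\operatorname{KL}(\mathbb Q\|\mathbb P)\le\sum_j\tau^2a_j^2\le\frac{\tau^2\beta^2}A.\qquad∎$$

**Corollary B.4.** Suppose in addition that $\varphi$ is Boolean, $\eta\le1/4$ and $\beta\sqrt{\ell/A}\le1/12$. Then a neuron of the next layer equals $\varphi$ on $X$ with probability at least
$$\frac{\sqrt A}{24m}\exp(-288\,\ell\beta^2).$$

*Proof.* If $\varphi$ is constant, the probability is at least $1/6$. Otherwise take $\tau=12\sqrt{A\ell}$. On the event of Lemma B.3, (5) gives $|\bar u-\tau\bar\varphi/2|\le\tau/8+\sqrt{A\ell}$. Thus $u$ separates the two classes with a gap of at least $\sqrt{A\ell}$. The probability that $\gamma=1$ and $\theta$ falls in the gap is at least $\sqrt A/(6m)$. ∎

**Lemma B.5.** Suppose that a hidden layer has $p$ designated neurons and that all its other neurons are constant on $X$. Let $f$ be a network on $p$ inputs, with widths at most $m$ and depth at most the number of remaining layers. With probability at least $2^{-w_f-C(n_f+p+L)\log(6m)}$, the output on $X$ is $f$ applied to the designated neurons.

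*Proof.* Pad $f$ with single-neuron identity layers and proceed layer by layer. To copy a neuron of $f$ with fan-in $p'$, match its $p'$ weights and its scale $\gamma$. The other weights add a constant $o\in[0,m-p']$, which the admissible bias $b-\gamma o$ cancels. This has probability $2^{-p'}/(6m)$. By (1), the undesignated neurons of that layer are all constant with probability at least $(1-p'/(3m))^m\ge e^{-p'}$. Multiplying these probabilities proves the lemma. ∎

### B.3 Proof of Theorem 3.1

Define
$$A_l=4\ell\,(m/4\ell)^{2^{1-l}},\qquad\beta_l=6d(12\ell)^{l-1},\qquad\eta_l=\beta_l\sqrt{\ell/A_l}.$$
Then $A_1=m$, $A_{l+1}=2\sqrt{A_l\ell}$, and $\beta_l\le N^2$ for $l\le L$.

Let $j$ be the largest $l\in\{1,\dots,k\}$ with $\eta_l\le1/16$, or $j=0$ if there is none. Either $j=k$ or $\eta_{j+1}>1/16$. Hence
$$A_{j+1}\le4\ell\,m^{2^{-k}}+256\,\ell\beta_{k+1}^2.\tag{7}$$
We bound the probability that, on $X$, layer $j+1$ consists of a copy of the input together with constant neurons.

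Suppose first that $j\ge1$. Then $A_j>4\ell$, so $m>4\ell$, the $A_l$ decrease, and the $\eta_l$ at least double at each step. By Lemma B.2, with probability at least $2^{-j}$, layer $j$ has level $A_j$ and carries all coordinates at price $\beta_j$ with error at most $2\eta_j+o(1)\le1/4$.

Given such a layer, the next neurons are independent. By Corollary B.4, the first $d$ of them copy the input with probability at least $(24m)^{-d}\exp(-288\,d\ell\beta_j^2)$. The others are all constant with probability at least $(1-A_{j+1}/(3m))^m\ge e^{-A_{j+1}}$.

If $j=0$, we prescribe the parameters of $d$ first-layer neurons, which has probability $(6d\,2^d)^{-d}$. By (1), the others are all constant with probability at least $(2/3)^m\ge e^{-A_1}$.

In both cases at least $L_f$ layers remain. Lemma B.5 and (7) give the stated bound. ∎

## C Tempered overfitting (proof for Section 4.1)

Let $S$ be consistent and let $f$ be the network of Theorem 3.2. We have $w^\star\le n^\star(n^\star+d)$. The assumptions therefore give $w_f\le NH(\hat\varepsilon)+o(N)$, widths at most $N^{4/5}\le m$, and $n_f\le LN^{4/5}$.

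Apply Theorem 3.1 to the training inputs with $k=L-L_0-1$. Since $L\le\sqrt{\log N}$, both $\log m$ and $(C\log N)^{2k+1}$ are $N^{o(1)}$. Also $d^3+m^{2^{-k}}\le2N^{1-\alpha}$. Hence $\log(1/p_S)\le NH(\hat\varepsilon)+o(N)$, uniformly in $S$. Lemma A.2 with $\mathcal P'=\mathcal P$ proves Theorem 4.1. ∎

## D Catastrophic overfitting (proofs for Section 4.2)

Set
$$n=\lceil N^{6/5}\rceil,\qquad\delta=N^{-2},\qquad\zeta=N^{-1/2},\qquad R=n^2.$$
Write $\hat z=(2z-\mathbf 1)/\sqrt r$. For a tuple of points $z_0,z_1,\dots$ with corresponding inputs $x_0,x_1,\dots$, let $\rho_{ij}=\langle\hat z_i,\hat z_j\rangle$.

A tuple of at most $n+1$ points is *spread* if $|\rho_{ij}|\le N^{-1/12}$ for all $i\ne j$. In that case $|\rho_{ij}|^K\le\delta$. By Hoeffding's inequality, a random tuple is spread with probability $1-o(1)$.

### D.1 The limiting distances

For two inputs with overlap $\rho$, the variable $\langle w,x-x'\rangle$ is half a sum of $r(1-\rho)$ random signs. By (3), its mean absolute value is
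$$\phi(\rho)=\frac2\pi\int_0^\infty\frac{1-|\cos(\omega/2)|^{r(1-\rho)}}{\omega^2}\,d\omega.$$
We use this formula to define $\phi$ on all of $[-1,1]$. For a standard normal $Z$, let
$$\psi(t,D)=\sqrt{\tfrac\pi2}\;\mathbb E|t+\sqrt DZ|=\sqrt{\tfrac2\pi}\int_0^\infty\frac{1-\cos(\omega t)\,e^{-\omega^2D/2}}{\omega^2}\,d\omega.$$
Then $\psi(t,D)\ge\psi(0,D)=\sqrt D$, and
$$|\psi(t,D)-\psi(t',D')|\le2|t-t'|+|\sqrt D-\sqrt{D'}|.\tag{8}$$
Define functions $D_l(\rho;\mathbf t)$, for $\mathbf t\in\mathbb R^{l-1}$, by
$$D_1(\rho)=\phi(\rho)/\phi(0),\qquad D_{l+1}(\rho;\mathbf t,t)=\psi\big(t,D_l(\rho;\mathbf t)\big).$$

**Lemma D.1.** For each $l$ there are positive definite functions $k_{l,j}$, and a conditionally negative definite function $\Gamma_l$ with $\Gamma_l(0)=0$, such that
$$D_l(\rho;\mathbf t)=\Gamma_l(\mathbf t)+1-\sum_{j\ge1}\rho^jk_{l,j}(\mathbf t),\qquad\sum_{j\ge1}k_{l,j}(0)=1.$$
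Moreover, $\nu_l:=\sum_{j\ge K}k_{l,j}(0)\ge1/(8K)$.

*Proof.* For $l=1$, write $|\cos(\omega/2)|^r=e^{-\kappa}$ and expand $e^{-\kappa(1-\rho)}$ in powers of $\rho$. The coefficients are nonnegative and sum to one, which gives the claim with $\Gamma_1=0$.

For the induction step, expand
$$\cos(\omega t)\,e^{-\omega^2(\Gamma_l+1)/2}\exp\Big(\frac{\omega^2}2\sum_{j\geq1}\rho^jk_{l,j}\Big)=\sum_{j\ge0}\rho^jq_{\omega,j}(\mathbf t,t).$$
Each $q_{\omega,j}$ is positive definite, by Schoenberg's theorem [16] and closure under products. At the origin, $q_{\omega,0}=e^{-\omega^2/2}$ and $\sum_{j\ge1}q_{\omega,j}=1-e^{-\omega^2/2}$.

Integrate against $\sqrt{2/\pi}\,\omega^{-2}d\omega$. Let $k_{l+1,j}$ be the integral of $q_{\omega,j}$, and let $\Gamma_{l+1}$ be the integral of $q_{\omega,0}(0)-q_{\omega,0}$. Sum and integral may be exchanged because $|q_{\omega,j}|\le q_{\omega,j}(0)$. The normalization follows from $\psi(0,1)=1$.

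For the last claim, let $\epsilon=1/(8K^2)$, so that $r\epsilon$ is an even integer. A sum of $p$ random signs has mean absolute value between $\sqrt{p/2}$ and $\sqrt p$. Hence $1\ge D_1(1-\epsilon)\ge\sqrt{\epsilon/2}=1/(4K)$, and
$$\frac1{4K}\le D_1(1-\epsilon)^{2^{1-l}}=D_l(1-\epsilon;0)=\sum_jk_{l,j}(0)\big(1-(1-\epsilon)^j\big)\le K\epsilon+\nu_l.\qquad∎$$

The expansion gives $1-|\rho|\le D_1(\rho)\le2$. By induction on $l$,
$$\tfrac12\le D_l(\rho;\mathbf t)\le5R\qquad\text{if }|\rho|\le\tfrac12\text{ and }\|\mathbf t\|_\infty\le2R.\tag{9}$$

### D.2 An idealized process

Let $\mathcal G=\delta\mathbb Z\cap[-R,R)$. For real $y$, let $[y]$ be the element of $\mathcal G$ congruent to $\delta\lfloor y/\delta\rfloor$ modulo $2R$. For $l<L$ and $\mathbf t\in\mathcal G^{l-1}$, define
$$\Phi_l(z,\mathbf t)=B_l(\mathbf t)+\sum_{j=1}^{K-1}\big\langle\hat z^{\otimes j},B_{l,j}(\mathbf t)\big\rangle.$$
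Here $B_l$ is a centered Gaussian process with mean-square increments $\Gamma_l$, and each coordinate of $B_{l,j}$ is a centered Gaussian process with covariance $k_{l,j}/2$.

Let $\xi_{l,0}\sim\mathcal N(0,\nu_l/2)$, and let $\xi_{l,i}\sim\mathcal N(0,\nu_l/2+\zeta)$ for $i\ge1$. All these processes and variables are independent. Given a tuple of points, the *ideal process* generates $t_{l,0}=0$ and
$$t_{l,i}=\big[\Phi_l(z_i,\mathbf t_{<l,i})+\xi_{l,i}-\Phi_l(z_0,0)-\xi_{l,0}\big],\qquad l=1,\dots,L-1.\tag{10}$$

For a tuple $z_0,\dots,z_n$, let $\mathcal A$ be the event that some $\vartheta\in\mathcal G$ satisfies
$$\Big|\frac1n\sum_{i=1}^n(-1)^{\operatorname{GIP}(z_i)}\operatorname{sign}(t_{L-1,i}-\vartheta)\Big|+\frac2n\sum_{i=1}^n\mathbb I\{|t_{L-1,i}-\vartheta|\le4\delta\}\ge N^{-1/20}.$$

**Lemma D.2.** For independent uniform $z_0,\dots,z_n$, we have $\mathbb P_{\rm ideal}(\mathcal A)\le\exp(-cN^{11/10})$.

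*Proof.* Condition on all $\Phi_l$, on $z_0$ and on all $\xi_{l,0}$. The pairs $(z_i,t_{L-1,i})$ for $i\geq1$ are then i.i.d. Fix $\vartheta$. The noise has a bounded unimodal density, so by (4) each indicator in the second sum has mean $O(\delta)$.

To bound the mean of a term in the first sum, we simulate (10) by a protocol with public randomness $\xi_{\cdot,i}$. For fixed $\mathbf t$, the function $\Phi_l(\cdot,\mathbf t)$ is a polynomial of degree less than $K$. Each of its monomials avoids one of the $K$ blocks of variables. It is therefore a sum of $K$ parts, the $p$-th of which is known to player $p$.

In round $l$, each player announces their part modulo $2R$, rounded down to a multiple of $\delta^2$. The players add the remaining terms of (10) and apply $[\cdot]$. If the earlier rounds were correct, they err only when the exact value lies within $K\delta^2$ of $\delta\mathbb Z$. By (4), this has probability $O(\delta)$ over $\xi_{l,i}$.

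The protocol uses $O(L\log N)$ bits. Applying Theorem A.4 for each value of the public randomness bounds the absolute value of the mean by
$$2^{O(L\log N)}e^{-cr}+O(L\delta)=o(N^{-1/20}).$$
Hoeffding's inequality and a union bound over the $2R/\delta$ values of $\vartheta$ finish the proof. ∎

### D.3 Comparing the network with the ideal process

Let $c_0=\sqrt{2/\pi}/6$, and define
$$\sigma_1^2=\frac{m\,\phi(0)}{3d},\qquad\sigma_{l+1}^2=c_0\sigma_l,\qquad\sigma=\frac{\sigma_{L-1}}{\sqrt2}.$$
Since $\phi(0)\ge c\sqrt d$, we have $\sigma_l\ge c\,m^{2^{-l}}d^{-1/4}$. For $m\ge N^{2^{L+2}}$, this gives $\sigma_l\ge N^7$ for all $l<L$, and $\sigma\ge m\Pi/d$. From now on, $u$ denotes the weighted sum of the output neuron.

**Lemma D.3.** Fix a spread tuple. The random network can be coupled with an array $(t_{l,i})$ with entries in $\mathcal G$ so that the following hold for an event $\Omega$ of probability at least $1-e^{-n}$.

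(a) On $\Omega$, $|(u(x_i)-u(x_0))/\sigma-t_{L-1,i}|\le2\delta$ for all $i$.

(b) For every set $\mathcal B$ of arrays, $\mathbb P(\Omega\cap\{t\in\mathcal B\})\le e^{N^{3/4}}\,\mathbb P_{\rm ideal}(t\in\mathcal B)$.

Moreover:

(c) If the tuple has $N$ points, then $p_S\ge\Pi\,e^{-CN\log N}$ for every labeling of them.

*Proof.* **The exact recursion.** Let $v_l$ denote layer $l$. Put
$$T_l(i)=\langle\mathbf 1,v_l(x_i)-v_l(x_0)\rangle\quad(l<L-1),\qquad T_{L-1}(i)=\sqrt2\,\big(u(x_i)-u(x_0)\big).$$
We reveal the output weights together with layer $L-1$. Let $\Delta_l(i,j)$ be the Hamming distance between $v_l(x_i)$ and $v_l(x_j)$, and let $V_l(i,j)$ be its expectation given the earlier layers.

Given those layers, $\Delta_l(i,j)$ is binomial. The vector $T_l$ is a sum of $m$ independent centered vectors of norm at most $\sqrt{2n}$, and $\mathbb E(T_l(i)-T_l(j))^2=V_l(i,j)$. By (1),
$$V_1(i,j)=\sigma_1^2D_1(\rho_{ij}),\qquad V_{l+1}(i,j)=\tfrac16\,\mathbb E_W\big|T_l(i)-T_l(j)+W\big|\quad(l<L-1),$$
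where $W$ is a sum of $\Delta_l(i,j)$ random signs. By the Berry–Esseen theorem in Wasserstein distance, replacing $W$ by a normal variable of the same variance changes this expectation by $O(1)$. Hence
$$\frac{V_{l+1}(i,j)}{\sigma_{l+1}^2}=\psi\Big(\frac{T_l(i)-T_l(j)}{\sigma_l},\frac{\Delta_l(i,j)}{\sigma_l^2}\Big)+O(1/\sigma_l).\tag{11}$$

**The coupling.** At step $l$, condition on all earlier steps. Use Theorem A.3 to couple $T_l/\sigma_l$ with a centered Gaussian vector $g_l$ of the same covariance, and set $t_{l,i}=[g_{l,i}]$, with $g_{l,0}=0$. Call the step *good* if
$$\|T_l/\sigma_l-g_l\|_\infty\le\delta,\qquad\|g_l\|_\infty<R,\qquad\max_{i,j}\big|\sqrt{\Delta_l(i,j)}-\sqrt{V_l(i,j)}\big|\le n.$$
Let $\Omega$ be the event that all steps are good. A good step has $|T_l(i)/\sigma_l-t_{l,i}|\le2\delta$, which gives (a).

If the steps before $l$ are good, then for $i\ne j$,
$$\big|V_l(i,j)/\sigma_l^2-D_l(\rho_{ij};\mathbf t_{<l,i}-\mathbf t_{<l,j})\big|\le Cl\delta.\tag{12}$$
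Indeed, the error is zero for $l=1$. The square root is 1-Lipschitz on $[1/4,\infty)$, and $n/\sigma_l\le\delta$. So by (8), (9) and (11), each step adds $O(\delta)$ to the error.

Given good earlier steps, each of the three conditions fails with small probability:

- the first with probability at most $\exp(-cN^{7/5})$, by Theorem A.3, since $\sigma_l\delta\ge N^5$ and $n^3=O(N^{18/5})$;
- the second with probability at most $e^{-cR}$, since the variances are at most $6R$ by (9) and (12);
- the third with probability at most $e^{-cn^2}$, by Bernstein's inequality.

Thus $\mathbb P(\Omega)\ge1-e^{-n}$.

**Proof of (b).** Suppose that the steps before $l$ are good. Let $\Sigma$ be the conditional covariance of $(g_{l,i})_{i\ge1}$. Let $\Sigma'$ be the covariance of the vector being rounded in (10), for the same values of $\mathbf t_{<l}$. By Lemma D.1, $\Sigma'\succeq I/(16K)$.

With $\zeta$ set to zero, the mean-square differences in (10) are given by the expansion of $D_l$ with the terms $\rho^jk_{l,j}$, $j\ge K$, removed. Those terms total at most $\delta$ in absolute value. By (12), $\Sigma$ and $\Sigma'-\zeta I$ therefore differ by $O(L\delta)$ in each entry, and by $O(nL\delta)\le\zeta$ in operator norm. It follows that
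$$(1-32K\zeta)\,\Sigma'\preceq\Sigma\preceq\Sigma'.\tag{13}$$
So the density of $\mathcal N(0,\Sigma)$ is everywhere at most $(1-32K\zeta)^{-n/2}\le\exp(CN^{7/10})$ times that of $\mathcal N(0,\Sigma')$. Multiplying these conditional bounds over the $L-1$ steps proves (b).

**Proof of (c).** If all labels agree, then $p_S\ge1/6$. Otherwise, note that the steps before $L-1$ are good with probability at least $1/2$. In that case (9), (12) and (13) give $cI\preceq\Sigma\preceq6RN\cdot I$ at step $L-1$. Bounding the Gaussian density from below, the event
$$|g_{L-1,i}-3(y_i-y_0)|\le\tfrac12\quad\text{for all }i$$
has probability at least $e^{-CN\log N}$. This remains true after intersecting with $\Omega$, because $n\gg N\log N$.

On the intersection, $u$ separates the labels with a gap of at least $\sigma$. The output scale and bias then interpolate with probability at least $\sigma/(6m)\ge\Pi/(6d)$. ∎

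### D.4 Proof of Theorem 4.2

Call $h$ *correlated* if $|\operatorname{err}(h)-1/2|>N^{-1/20}$. By Theorem A.4 with $B=0$, constant functions are not correlated. Let $\mathcal E$ be the event that some choice of the output scale and bias makes the network correlated.

Draw fresh independent points $z_0,\dots,z_n$. For any fixed correlated $h$, with probability at least $1/2$ the tuple is spread and
$$\Big|\frac1n\sum_{i=1}^n(-1)^{h(x_i)+\operatorname{GIP}(z_i)}\Big|\ge N^{-1/20}.\tag{14}$$

On these points, either $h$ or $1-h$ equals $\mathbb I\{u(x_i)\ge u(x_{i^*})\}$ for some index $i^*$. Take $\vartheta=t_{L-1,i^*}$. On $\Omega$, Lemma D.3(a) shows that $u(x_i)-u(x_{i^*})$ and $t_{L-1,i}-\vartheta$ have the same sign whenever $|t_{L-1,i}-\vartheta|>4\delta$. Hence (14) and $\Omega$ together imply $\mathcal A$.

Averaging Lemma D.3(b) over spread tuples and using Lemma D.2, we get
$$\mathcal P(\mathcal E)\le2\big(e^{-n}+e^{N^{3/4}}e^{-cN^{11/10}}\big).$$
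By Lemma A.1, correlated functions have prior probability at most $\Pi\,e^{-cN^{11/10}}$.

The training inputs are spread with probability $1-o(1)$. In that case Lemma D.3(c) shows that, for every labeling, correlated functions have posterior probability at most $\exp(-cN^{11/10}+CN\log N)\le e^{-N}$. The factor $\Pi$ cancels, so no upper bound on $m$ is needed. ∎

## E Unbounded width (proof for Section 4.3)

Fix a consistent $S$ whose labels are not all equal. Let $X$ be its set of inputs, $y(x)$ the labels, and $\operatorname{fl}(x)=y(x)\oplus h^\star(x)$. We use the notation of Appendix B and show that, uniformly in $S$,
$$p_S\ge\Pi\cdot2^{-NH(\hat\varepsilon)-o(N)}.\tag{15}$$

Let $Q=N^{1/20}$, and let $w_1^\star,\dots,w_q^\star$ be the teacher's first-layer weight vectors. Define
$$\Lambda(x)=\sum_{i=1}^q(d+1)^{i-1}\langle w_i^\star,x\rangle=\langle\lambda,x\rangle.$$
Then $\Lambda$ takes integer values in $[0,Q]$, $\|\lambda\|_1\le Q$, and $\Lambda(x)$ determines $h^\star(x)$.

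### E.1 The first layer stores the flips

Let $\mu(x)=\langle\mathbf 1,\bar v_1(x)\rangle/\sqrt m$. This process is centered, and by (1),
$$\mathbb E(\mu(x)-\mu(x'))^2=\frac{\mathbb E|\langle w,x-x'\rangle|}{3d}\le1.$$
For real numbers $(a_x)_{x\in X}$ with sum zero, (3) gives
$$\operatorname{Var}\Big(\sum_xa_x\mu(x)\Big)=\frac1{3\pi d}\int_0^\infty\mathbb E\Big|\sum_xa_xe^{i\omega\langle w,x\rangle}\Big|^2\frac{d\omega}{\omega^2}.$$

The matrix $(\mathbb Ee^{i\omega\langle w,x-x'\rangle})_{x,x'}$ has entries of modulus $|\cos(\omega/2)|^{\|x-x'\|_1}$. For $|\omega-\pi|\le1/(2d)$, its off-diagonal absolute row sums are at most $(1+1/(4d))^d-1<1/2$. The variance above is therefore at least $c\|a\|_2^2/d^2$.

It follows that the covariance of $(\mu(x))_{x\ne x_0}$ dominates $Q^{-4}I$. A Gaussian vector with this covariance can be written as $g=g'+\xi$, where $g'$ is Gaussian and the $\xi_x$ are i.i.d. $\mathcal N(0,Q^{-4})$, independent of $g'$. Put $g(x_0)=0$.

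Choose two closed arcs $J_0,J_1\subset\mathbb R/\mathbb Z$ at distance $1/Q$ from each other, with $0\in J_{\operatorname{fl}(x_0)}$ and
$$|J_1|=\hat\varepsilon\,(1-2/Q),\qquad|J_0|=(1-\hat\varepsilon)(1-2/Q).$$
With probability at least $1/2$, $\|g'\|_\infty\le\sqrt\ell/4$. By (4), the density of $Q^3\xi_x$ modulo 1, restricted to the event $|\xi_x|\le1$, is everywhere at least $1-2/Q$. Hence, with probability at least $\frac12\,2^{-NH(\hat\varepsilon)}(1-2/Q)^{2N}$,
$$|g(x)|\le\sqrt\ell/2\quad\text{and}\quad Q^3g(x)\in J_{\operatorname{fl}(x)}\pmod 1\qquad\text{for all }x\in X.$$

Two further events each fail with probability at most $e^{-cN^2}$. Since $m\ge N^{16}$, Theorem A.3 with $t=N^5$ gives a coupling with $\|\mu-g\|_\infty\le N^{-3}$. For $a_j=6d\gamma_j\langle s_j,\lambda\rangle/m$, equation (2) and Hoeffding's inequality give $|\langle a,\bar v_1\rangle-\bar\Lambda|\le N^{-3}$ on $X$.

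So, with probability at least $2^{-NH(\hat\varepsilon)-o(N)}$, all these events hold. The first layer then has level $m$ and carries $\Lambda$ at price $6Q^2$ with error $N^{-3}$. Moreover, the function $\varphi=Q\bar\Lambda+\mu$ satisfies $\varphi(x_0)=0$, $|\varphi|\le2Q^2$, and
$$y(x)\ne y(x')\ \Longrightarrow\ |\varphi(x)-\varphi(x')|\ge Q^{-4}/2.\tag{16}$$
Indeed, if $\Lambda(x)\ne\Lambda(x')$, the difference is at least $Q-2\sqrt\ell$. Otherwise the teacher agrees on the two points, so their flips differ and $|g(x)-g(x')|\ge Q^{-4}$. Fix such a first layer.

### E.2 The second layer amplifies $\varphi$

Let $A_2=2\sqrt{m\ell}\ge N^8$. By Lemma B.2(b), with probability at least $1/2$ the second layer has level $A_2$ and carries $\Lambda$ at price $72\ell Q^2$ with error $N^{-2}$.

The coefficients $a_j=6\gamma_j/\sqrt m$ satisfy $\mathbb E\langle a,\bar v_2\rangle=\mu$, by (2) and (5). By (6), with probability $1-o(1)$ they represent $\mu$ with error at most $N^{-2}$, and their price is $12\sqrt\ell$. Thus, with probability at least $1/3$, the second layer has level $A_2$ and carries $\varphi$ at price $Q^4$ with error $1/N$.

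Now negate each neuron of this layer independently with probability $1/2$. This preserves the distribution of the layer and its set of live neurons, and it replaces $\langle\mathbf 1,\bar v_2\rangle$ by $\langle s,\bar v_2\rangle$ for uniform signs $s$.

Apply Lemma B.3 with $\tau=Q^5\sqrt{A_2\ell}$. With probability at least $\frac1{12}\exp(-2\ell Q^{18})=e^{-o(N)}$, the second layer has at most $A_2$ live neurons and
$$\big|\langle\mathbf 1,\bar v_2\rangle/\tau-\varphi\big|\le2Q^{-5}\quad\text{on }X.$$
Fix such a second layer.

### E.3 The third layer carries the labels

Consider a third-layer neuron. By (5) and Hoeffding's inequality, for each $x\in X$,
$$|2\bar u(x)/\tau-\varphi(x)|\le3Q^{-5}$$
except with probability $2e^{-\ell/2}$. Also $\mathbb E\operatorname{osc}u\le A_3:=3Q^2\tau$, and $m^{1/4}\le A_3\le m$. As in Lemma B.2(b), the layer has level $A_3$ with probability at least $2/3-o(1)$.

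By (16), there is a $4Q^4$-Lipschitz function $F:\mathbb R\to[0,1]$ that equals $y(x)$ within distance $3Q^{-5}$ of $\varphi(x)$, for every $x\in X$. For neuron $j$ put
$$G_j(\theta)=F\big(2(\theta-u_j(x_0))/\tau\big),\qquad a_j=3\gamma_j\big(G_j(\theta_j)-G_j(\theta_j-1)\big).$$
Then $|a_j|\le72Q^6/A_3$, and (2) gives
$$\mathbb E\langle a,\bar v_3(x)\rangle=\mathbb EF(2\bar u(x)/\tau)-F(0)=\bar y(x)+O(e^{-\ell/2}).$$
By (6), with probability at least $1/2$ the third layer has level $A_3$ and carries $y$ at price $72Q^6$ with error $1/N$.

### E.4 Proof of Theorem 4.4

For $l\ge3$ let $A_{l+1}=2\sqrt{A_l\ell}$, so that $A_l\ge m^{2^{1-l}}$. Let $j$ be the largest index in $\{3,\dots,L-1\}$ with $A_j\ge N^{0.7}$.

Apply Lemma B.2(b) repeatedly. With probability at least $2^{-L}$, layer $j$ has level $A_j$ and carries $y$ at price at most $N^{0.31}$ with error $o(1)$. By Corollary B.4, a given neuron of layer $j+1$ then equals $y$ on $X$ with probability at least $(\sqrt{A_j}/m)\,e^{-o(N)}$.

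If $j=L-1$, this neuron is the output, and $\sqrt{A_j}/m\ge\Pi$. If $j<L-1$, then $A_{j+1}<N^{0.7}$, and so $\log m\le2^L\log N=N^{o(1)}$. In that case the other neurons of layer $j+1$ are constant with probability at least $e^{-N^{0.7}}$, and Lemma B.5 copies the label to the output with probability $e^{-o(N)}$. Multiplying the probabilities of all the steps proves (15).

Let $\mathcal P^+$ be the prior conditioned on $h$ being non-constant. If the training labels are not all equal, every interpolator is non-constant. Then (15) and Lemma A.1 give
$$\mathcal P_S(h)\le Cd\cdot2^{NH(\hat\varepsilon)+o(N)}\,\mathcal P^+(h).$$
If the labels are all equal, then $p_S\ge1/6$ and $\mathcal P_S(h)\le6\,\mathcal P(h)$. Lemma A.2 with $\mathcal P'=(\mathcal P+\mathcal P^+)/2$ completes the proof. ∎
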